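# Counting, sampling and minimizing the causal structures faithful to low-order conditional independences

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional independences of order at most $k$ usually leave many DAGs possible, with different skeletons and v-structures. The edge maximal ones are known to form a Markov equivalence class. We describe all of them, for every $k$, and in particular classify the edge minimal ones. The description gives a product formula for their number. For bounded in-degree it gives polynomial-time algorithms that count them, sample exactly from the posterior under any prior given by in-degree weights, and find a sparsest one. Without a degree bound we approximate a sparsest one within a factor $(1+o(1))\ln n$ whenever $k=o(\log n)$. For every fixed $k$ we show that this factor is optimal and that counting without a degree bound is hard.

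## 1 Introduction

A causal structure is a directed acyclic graph (DAG) whose nodes are random variables and whose edges are direct causal influences. Constraint-based methods learn it from conditional independences (CIs). The order of a CI is the size of its conditioning set. Tests of high order need more data than are usually available, so it is natural to ask what the CIs up to some order $k$ say about the causal structure.

The full answer is the set $\mathcal F$ of all DAGs that entail exactly these CIs up to order $k$. Wienöbst [20], see also Wienöbst and Liśkiewicz [22], proved that the edge maximal members of $\mathcal F$ form a Markov equivalence class $\mathcal M$, and showed how to compute it. These DAGs are the densest explanations of the observations, whereas the true structure is usually believed to be sparse. Their description does not say how many edges the CIs force, how many explanations remain, or how probable an edge is. The classification of the edge minimal members was left open in [20, Sections 6.4 and 9].

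If CIs of all orders are known, then $\mathcal F=\mathcal M$, and polynomial-time counting and sampling answer such questions [21]. We answer them for every order.

### 1.1 Main results

Our central result is a classification of $\mathcal F$ (Theorem 5.1). Every member arises from a DAG in $\mathcal M$ as follows. Nodes with at most $k$ parents keep them. The other nodes fall into *blocks*, which are rewired independently. Within a block, a node may choose any $k+1$ or more parents, provided that no cycle arises. Only a node that chooses all its parents from the *base* of the block has to satisfy a further condition, which we call *spanning*. The classification has three consequences.

1. **Counting and sampling.** The size of $\mathcal F$ is $|\mathcal M|$ times one explicit factor for each block (Theorem 6.1). The members of in-degree at most $d$ can be counted and sampled exactly in time $n^{d+O(1)}$, with arbitrary weights on the in-degrees (Theorem 6.2). The exponent does not depend on $k$.
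2. **Score-based learning.** Any decomposable score can be maximized or summed over these members in time $3^t n^{O(d)}$, where $t$ is the largest number of nodes rewired in one block (Theorem 6.3).
3. **Sparse explanations.** We determine all edge minimal members and the minimum number of edges (Corollary 5.1). A deterministic algorithm, polynomial in $n$ for all $k$, approximates this minimum within $O(k+\log n)$, and within $(1+o(1))\ln n$ if $k=o(\log n)$ (Theorem 7.1).

For every fixed $k$ and under standard complexity assumptions, the factor $\ln n$ is optimal, the exponent $d$ is optimal up to an additive constant, and counting without a degree bound is hard even approximately (Theorem 8.1).

### 1.2 Structure of the paper

Section 2 fixes the notation, and Section 3 discusses earlier results. Section 4 introduces spanning sets, which lead to the classification in Section 5. Section 6 treats counting, sampling and scores, and Section 7 the sparsest DAGs. Section 8 contains the lower bounds. Section 9 lists open questions.

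## 2 Preliminaries

### 2.1 Graphical background

Graphs have node set $V$ with $|V|=n$. We write $\mathrm{Pa}(v)$ for the parents of $v$ and $\mathrm{An}(X)$ for the ancestors of a set $X$, including $X$ itself. A set $A$ is *ancestral* if $\mathrm{An}(A)=A$. Its *moral graph* joins two nodes of $A$ if they are adjacent or have a common child in $A$. A directed path is also called *causal*.

A walk is *open* given $Z$ if its endpoints and non-colliders lie outside $Z$ and its colliders lie in $Z$. We use three standard facts [9, 19].

- **(D1)** Two distinct nodes outside $Z$ are d-connected given $Z$ iff an open walk joins them.
- **(D2)** Let $u\notin Z$, and let $A\supseteq\{u\}\cup P\cup Z$ be ancestral. If $Z$ separates $u$ from $P\setminus Z$ in the moral graph of $A$, then $Z$ d-separates $u$ from every node of $P\setminus Z$. The converse holds if $A=\mathrm{An}(\{u\}\cup P\cup Z)$.
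- **(D3)** If $Z$ d-separates two nodes of an ancestral set $A$, then so does $Z\cap A$.

A Markov equivalence class is represented by its CPDAG $G$. The connected components of the undirected part of $G$ are called *components*. The following facts are also standard [2, 3, 21].

- **(C1)** All nodes of a component $K$ have the same set $Q_K$ of parents in $G$. The DAGs of the class are obtained by orienting each $G[K]$, independently, without cycles and v-structures.
- **(C2)** Every clique of $G[K]$, in any order, starts a topological sorting of such an orientation. The first node is then an ancestor of all of $K$.
- **(C3)** An edge $a\to b$ is *covered* if $\mathrm{Pa}(b)=\mathrm{Pa}(a)\cup\{a\}$. Reversing a covered edge preserves the class, and such reversals connect the class. Hence all its DAGs have the same multiset of in-degrees.

### 2.2 Sets of independences

Throughout, $\mathcal I$ is the set of all statements $(a\perp\!\!\!\perp b\mid Z)$ with $|Z|\le k$ that hold by d-separation in some unknown DAG on $V$. A DAG is *faithful* if its d-separations of order at most $k$ are exactly $\mathcal I$. The set of faithful DAGs is $\mathcal F$.

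A faithful DAG is *edge maximal* (*edge minimal*) if no proper supergraph (subgraph) is a faithful DAG. It is *sparsest* if it has the fewest edges in $\mathcal F$. The set of edge maximal faithful DAGs is $\mathcal M$.

A node of a DAG is *light* if it has at most $k$ parents, and *heavy* otherwise. The *core* of a DAG is the list of its light nodes together with their parent sets.

## 3 Previous work

### 3.1 Marginal independences

Pearl and Wermuth [12] studied the case $k=0$. For this case Textor et al. [17] described the minimal and maximal faithful partial orders and used them to enumerate $\mathcal F$. Markham et al. [10] showed that local moves connect its members.

### 3.2 Independences of bounded order

Our starting point is the following result.

**Theorem 3.1** ([20, Section 6], [22]). *The set $\mathcal M$ is a Markov equivalence class. Its CPDAG $G$ can be computed from $\mathcal I$ in time $n^{k+O(1)}$.*

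All our algorithms take $G$ and $k$ as input. Kocaoglu [7] later gave a graphical test of whether two given DAGs have the same CIs up to order $k$. To our knowledge, counting, sampling and minimizing over $\mathcal F$ have not been treated for general $k$.

### 3.3 Complete information and unconstrained DAGs

He et al. [6] counted Markov equivalent DAGs by recursively choosing a source. Wienöbst, Bannach and Liśkiewicz obtained a polynomial algorithm, which we use as a subroutine.

**Theorem 3.2** ([21]). *Given a CPDAG, the DAGs of its class can be counted and sampled uniformly in polynomial time.*

Inside a block we adapt known methods for DAGs without CI constraints. These are the decomposition into layers [8, 16], inclusion–exclusion [14, 18], and dynamic programming over subsets [15]. The computation of minimum d-separators by network flows goes back to [1, 19].

## 4 Spanning sets

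### 4.1 Motivation and definition

We want to know when one parent set can replace another without changing $\mathcal I$. A node inherits its dependences on earlier nodes from its parents. So the two sets should depend on the same nodes under every small conditioning set.

**Definition 4.1.** *For $|Z|\le k$ and $u\notin Z$, the* boundary *of $u$ given $Z$ is*
$$\mathrm{Bd}(u\mid Z)=\{u\}\cup\{x\notin Z\cup\{u\} : (u\perp\!\!\!\perp x\mid Z)\notin\mathcal I\}.$$
*A set $P$* spans *a set $Q$ if every boundary that meets $Q$ also meets $P$. The minimum size of a subset of $Q$ that spans $Q$ is $\tau(Q)$.*

For $Z=\emptyset$ these are the boundaries used in [12, 17]. Spanning depends only on $\mathcal I$, so we may verify it in any faithful DAG.

As an example, take $V=\{a,b,c,d\}$, $k=1$ and $\mathcal I=\{(c\perp\!\!\!\perp d\mid a)\}$, as in [20, Figure 1]. Then $\mathrm{Bd}(c\mid a)=\{b,c\}$ and $\mathrm{Bd}(d\mid a)=\{b,d\}$. All other boundaries have the form $V\setminus Z$. Hence the spanning subsets of $\{a,c,d\}$ are $\{c,d\}$ and $\{a,c,d\}$.

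### 4.2 Properties of spanning sets

**Lemma 4.1.** *Let $v$ be a sink of a DAG $D$, and let $x$, $y$ and $Z$ lie in $D-v$.*

1. *Given $Z$, the node $x$ is d-connected to $v$ iff $x$ is equal or d-connected to a node of $\mathrm{Pa}(v)\setminus Z$.*
2. *Given $Z\cup\{v\}$, the nodes $x$ and $y$ are d-connected iff, given $Z$, they are d-connected to each other or both to $v$.*

*Hence the CIs of $D$ up to order $k$ are determined by those of $D-v$ and by which boundaries of $D-v$ meet $\mathrm{Pa}(v)$.*

*Proof.* A sink can be an inner node of a walk only as a collider. So a walk that is open given $Z$ meets $v$ only at an endpoint, and reaches it from a parent outside $Z$. Conversely, an open walk to such a parent extends to $v$. This proves the first claim.

A walk that avoids $v$ is open given $Z$ iff it is open given $Z\cup\{v\}$. If a walk through $v$ is open given $Z\cup\{v\}$, its parts up to the first visit and from the last visit are open given $Z$. Conversely, two such parts can be joined at the collider $v$. □

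The next lemma puts a failure of spanning into a normal form.

**Lemma 4.2.** *Fix a faithful DAG and suppose that $P$ does not span $\{q\}$. Then there are a node $u$ and a set $Z\subseteq\mathrm{An}(P\cup\{u\})$ such that*

1. *$\mathrm{Bd}(u\mid Z)$ misses $P$, and*
2. *$\mathrm{Bd}(u\mid Z)$ contains a causal path from $u$ to $q$, possibly of length zero, on which no node after $u$ is an ancestor of $P$.*

*Proof.* Let $\mathrm{Bd}(u_0\mid Z_0)$ contain $q$ and miss $P$. Take an open walk from $u_0$ to $q$, and let $s\to\dots\to q$ be its longest final segment directed towards $q$. Either this segment is the whole walk, or the preceding edge points away from $s$. So the segment avoids $Z_0$, and every open walk starting at $s$ can be appended to the part from $u_0$ to $s$. Thus $\mathrm{Bd}(s\mid Z_0)\subseteq\mathrm{Bd}(u_0\mid Z_0)$ misses $P$.

Let $A=\mathrm{An}(P\cup\{s\})$ and delete $Z_0$ from the moral graph of $A$. By (D3) and (D2), the connected component of $s$ contains no node of $P$. Let $u$ be the last node of the segment that lies in $A$. It belongs to this connected component, so $\mathrm{Bd}(u\mid Z_0\cap A)$ misses $P$ by (D2). By (D3) the same holds for $Z=Z_0\cap\mathrm{An}(P\cup\{u\})$. The segment from $u$ to $q$ is the required path. □

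We obtain a criterion that treats each node separately. It extends the criterion for adding a single edge in [20, Theorem 6.2].

**Theorem 4.1.** *Let $M$ be faithful, and let the DAG $D$ share a topological sorting with $M$. Then $D$ is faithful iff $\mathrm{Pa}_D(v)$ and $\mathrm{Pa}_M(v)$ span each other for every $v$.*

*Proof.* Suppose that they span each other, and add the nodes in the common order. Initial segments are ancestral, so later nodes do not affect their d-separations. By Lemma 4.1 and induction, $D$ and $M$ have the same CIs up to order $k$ on every initial segment.

Conversely, let $D$ be faithful, and suppose that one parent set of $v$ does not span the other. Lemma 4.2 gives a boundary $\mathrm{Bd}(u\mid Z)$ that meets exactly one of them, where $u$ and $Z$ precede $v$. By Lemma 4.1, $(u\perp\!\!\!\perp v\mid Z)$ holds in exactly one of the two DAGs, a contradiction. □

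In two situations spanning depends essentially on cardinality.

**Lemma 4.3.**

1. *A proper subset of $Q$ with at most $k$ nodes does not span $Q$.*
2. *In a faithful DAG, let $P\subseteq\{c\}\cup\mathrm{Pa}(c)$ and $|P|\ge k+1$. If $c\in P$, or if $P$ spans $\mathrm{Pa}(c)$, then $P$ spans $\{c\}\cup\mathrm{Pa}(c)$.*

*Proof.* For the first claim, let $P$ be the subset and take $q\in Q\setminus P$. Then $\mathrm{Bd}(q\mid P)$ meets $Q$ and misses $P$.

For the second claim, assume first that $c\in P$. Let $\mathrm{Bd}(u\mid Z)$ contain a parent $q$ of $c$. If $c\notin Z$, an open walk from $u$ to $q$ extends by $q\to c$. If $c\in Z$, it extends by $q\to c\leftarrow p$ for some $p\in P\setminus Z$, which exists because $|P|>k$. In both cases the boundary meets $P$.

Now assume that $P\subseteq\mathrm{Pa}(c)$ spans $\mathrm{Pa}(c)$ but not $\{c\}$. Take $u$ and $Z$ from Lemma 4.2. If $u\neq c$, the causal path contains a parent of $c$, so the boundary meets $P$. If $u=c$, the boundary contains the nonempty set $P\setminus Z$. Both cases contradict Lemma 4.2. □

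There can be on the order of $n^{k+1}$ boundaries, but spanning can be tested without listing them. Call $Z$ a *cut* for $(u,P)$ if $|Z|\le k$, $u\notin Z$ and $\mathrm{Bd}(u\mid Z)$ misses $P$. Let $\kappa(u,P)$ be the minimum size of a cut, or $k+1$ if there is none. It is nondecreasing in $P$.

**Theorem 4.2.** *The number $\kappa(u,P)$ can be computed from $G$ in time polynomial in $n$. A subset $P\subseteq Q$ spans $Q$ iff $\kappa(u,P)=\kappa(u,Q)$ for every $u$.*

*Proof.* Fix $M\in\mathcal M$ and let $A=\mathrm{An}(P\cup\{u\})$. By (D3), every minimum cut lies in $A$. By (D2), a set $Z\subseteq A\setminus\{u\}$ of size at most $k$ is a cut iff it meets every path from $u$ to $P$ in the moral graph of $A$. So one maximum flow computation gives $\kappa(u,P)$.

If $P$ spans $Q$, then $(u,P)$ and $(u,Q)$ have the same cuts. Otherwise $P$ fails to span some $q\in Q$, and we take $u$ from Lemma 4.2. Then $\kappa(u,P)\le k$. Every minimum cut for $(u,P)$ lies in $A\setminus\{u\}$ and therefore avoids the causal path from $u$ to $q$. It is not a cut for $(u,Q)$, so $\kappa(u,Q)>\kappa(u,P)$. □

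## 5 Classifying the faithful DAGs

### 5.1 Blocks

Edge maximality restricts how the cliques of a component can overlap.

**Lemma 5.1.** *Let $K$ be a component of $G$. Every clique $S\subseteq K$, possibly empty, with $|Q_K|+|S|\ge k+1$ lies in exactly one maximal clique of $G[K]$.*

*Proof.* Otherwise there are nonadjacent nodes $a,b\in K\setminus S$ that are adjacent to all of $S$. By (C2), choose $M\in\mathcal M$ in which $a$ is an ancestor of $b$, and put $P=\mathrm{Pa}_M(b)$. Adding $a\to b$ gives a DAG, which is not faithful since $M$ is edge maximal. By Theorem 4.1, $P$ does not span $\{a\}$.

As $a\in\mathrm{An}(P)$, Lemma 4.2 holds with $u=a$ and some $Z\subseteq\mathrm{An}(P)$. Lemma 4.1, applied within $\mathrm{An}(b)$, gives $(a\perp\!\!\!\perp b\mid Z)$. But every node of $Q_K\cup S$ is a non-collider on a path of length two between $a$ and $b$. So $Z\supseteq Q_K\cup S$, contradicting $|Z|\le k$. □

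In particular, $K$ is a clique whenever $|Q_K|\ge k+1$.

**Definition 5.1.** *Let $M\in\mathcal M$, let $K$ be a component, and let $X$ be a maximal clique of $G[K]$ with $|Q_K|+|X|\ge k+2$. Order $X$ as in $M$ and put $r=\max(0,k+1-|Q_K|)$. The* block *of $X$ is the pair $(B,T)$. Its* base *$B$ consists of $Q_K$ and the first $r$ nodes of $X$. Its* tail *$T$ consists of the remaining nodes of $X$.*

The sizes of $B$ and $T$ do not depend on $M$. Either $(B,T)=(Q_K,K)$, or $|B|=k+1$. In the latter case $B$ is its own only spanning subset, by Lemma 4.3.

**Lemma 5.2.** *Let $M\in\mathcal M$.*

1. *The tails partition the heavy nodes of $M$. In a block $(B,T)$, the parents of $v\in T$ are $B$ and the earlier nodes of $T$.*
2. *The core of $M$ determines the blocks. The members of $\mathcal M$ with this core are exactly the $\prod_{(B,T)}|T|!$ DAGs obtained by reordering the tails.*

*Proof.* For $v\in K$, let $S_v$ be the set of its parents in $K$. By (C1), $S_v\cup\{v\}$ is a clique. The node $v$ is heavy iff $|S_v|\ge r$. In that case the clique lies in a unique maximal clique $X$, and $S_v$ is the set of predecessors of $v$ in $X$. So $v$ is in the tail of $X$ and has the stated parents. Conversely, if $v$ is in the tail of some $X'$, then $S_v$ contains the first $r$ nodes of $X'$. Thus $v$ is heavy, and $X'=X$ by Lemma 5.1. This proves the first claim.

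Consecutive nodes of a tail are therefore joined by a covered edge. Reversing it changes only their two parent sets, and both nodes stay heavy. By (C3), every reordering of the tails lies in $\mathcal M$ and has the same core.

It remains to recover the blocks from the core. For $r=0$ there is nothing to show. For $r\ge1$, let $h$ be the $r$-th node of $X$. The clique $S_h\cup\{h\}$ contains the first $r$ nodes of $X$, so it lies in $X$ by Lemma 5.1. Thus $h$ has exactly $k$ parents, all in $Q_K\cup X$. No other node of $X$ has this property, since the $i$-th node has $|Q_K|+i-1$ parents in $Q_K\cup X$. So the core determines $h$ and $B=\{h\}\cup\mathrm{Pa}(h)$. By the first claim, only the orders of the tails remain free. □

### 5.2 The classification

**Definition 5.2.** *A set $P\subseteq B\cup T$ is* admissible *for the block $(B,T)$ if $|P|\ge k+1$ and $P$ meets $T$ or spans $B$. A* filling *of the block assigns an admissible parent set to every node of $T$ without creating a loop or a directed cycle in $T$.*

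**Theorem 5.1.** *The faithful DAGs are exactly the graphs obtained by taking the core of some $M\in\mathcal M$ and one filling for each of its blocks. The resulting DAG determines the core and the fillings.*

*Proof.* Let $v\in T$ have parents $B\cup C$ in $M$, where $C\subseteq T$. We claim that a set $P\subseteq B\cup C$ spans $B\cup C$ iff it is admissible.

If $P$ spans $B\cup C$, then it spans $B$. Since $v$ is heavy, Lemma 4.3 gives $|P|\ge k+1$. For the converse let $P$ be admissible. There are two cases.

1. $P$ contains some $c\in C$. Reorder the tail so that $c$ is the last node of $C$. Then $\{c\}\cup\mathrm{Pa}(c)=B\cup C$, and Lemma 4.3 applies.
2. $P\subseteq B$ spans $B$. For any $c\in C$, reorder the tail so that $c$ comes first. Then $\mathrm{Pa}(c)=B$, and $P$ spans $\{c\}$ by Lemma 4.3.

This proves the claim. Now let $D$ be faithful, and choose $M\in\mathcal M$ containing $D$. By Theorem 4.1, each $\mathrm{Pa}_D(v)$ spans $\mathrm{Pa}_M(v)$. By Lemma 4.3, the light nodes of $M$ keep all their parents. By the claim, the parent sets of the heavy nodes form fillings.

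Conversely, take a core and fillings. Reorder each tail along a topological sorting of its filling. This gives a member of $\mathcal M$ that contains the constructed graph. The graph is faithful by the claim and Theorem 4.1.

Finally, admissible sets have more than $k$ nodes, so the core of the constructed DAG is the chosen core. The core determines the blocks, and the DAG then determines the fillings. □

**Corollary 5.1.** *A faithful DAG is edge minimal iff the parent set of every heavy node has exactly $k+1$ nodes or is an inclusion-minimal spanning subset of its base. For any $M\in\mathcal M$, the number of edges of a sparsest faithful DAG is*
$$\sum_{v\in V}\min\bigl(k+1,|\mathrm{Pa}_M(v)|\bigr)+\sum_{K:\,|Q_K|\ge k+1}\bigl(\tau(Q_K)-k-1\bigr).$$

*Proof.* By the preceding proof, the faithful subgraphs of a faithful DAG arise by shrinking the parent sets of heavy nodes to admissible subsets. An admissible set that meets $T$ and has more than $k+1$ nodes can be shrunk. This gives the first statement.

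Every filling has a node with no parent in $T$, and this node has at least $\tau(B)$ parents. Every other node has at least $k+1$. We attain these bounds by giving one node $v\in T$ a minimum spanning subset of $B$, and giving all others $v$ and $k$ nodes of $B$. Finally, $\tau(B)=k+1$ whenever $|B|=k+1$. □

## 6 Counting and sampling the faithful DAGs

Let $w(0),w(1),\dots$ be nonnegative rational numbers. Give a DAG the weight $\prod_v w(|\mathrm{Pa}(v)|)$, and let $W$ be the total weight of $\mathcal F$. This covers the uniform prior, edge penalties and in-degree bounds. If $W>0$, the normalized weights on $\mathcal F$ are the posterior given $\mathcal I$. Running times count arithmetic operations and draws from explicitly computed distributions.

### 6.1 Introduction of Algorithm 1

Consider a block $(B,T)$ with $|B|=b$ and $|T|=m$. The admissible sets that lie within $B$ and $i$ given nodes of $T$ have total weight
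$$f(i)=\sum_{P\subseteq B,\ P\text{ spans }B}w(|P|)+\sum_{p\ge k+1}w(p)\left[\binom{b+i}{p}-\binom bp\right].$$
Put $f(-1)=0$ and $R(m,c)=1$. For $a<m$ define
$$R(a,c)=\sum_{j=1}^{m-a}\binom{m-a}{j}\bigl(f(a)-f(a-c)\bigr)^jR(a+j,j). \tag{1}$$
We write $R_{B,T}=R(0,1)$.

> **Algorithm 1: Sampling a faithful DAG**
>
> **Input:** $G$, $k$ and weights with $W>0$.
>
> 1. Draw $M\in\mathcal M$ uniformly and keep its core.
> 2. For each block $(B,T)$, set $(a,c)=(0,1)$ and repeat the following while $a<|T|$.
>    - Draw $j$ with probability proportional to its term in (1). Choose $j$ unused nodes of $T$ uniformly as the next *layer*.
>    - For each of them, draw an admissible set $P$ with probability proportional to $w(|P|)$. The set must lie in $B$ and the earlier layers. If $a>0$, it must meet the preceding layer.
>    - Replace $(a,c)$ by $(a+j,j)$.

### 6.2 Proof of correctness

**Theorem 6.1.** *For any $M\in\mathcal M$,*
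$$W=|\mathcal M|\cdot\prod_{v\text{ light in }M}w(|\mathrm{Pa}_M(v)|)\cdot\prod_{(B,T)}\frac{R_{B,T}}{|T|!}.$$
*Algorithm 1 returns each faithful DAG with probability proportional to its weight.*

*Proof.* Split a filling into layers by repeatedly removing all nodes that have no parent among the remaining nodes of $T$. A node of the first layer has its parents in $B$. A node of a later layer has its parents in $B$ and the earlier layers, with at least one in the preceding layer. These conditions also force the layers.

Suppose that $a$ nodes have been placed, $c$ of them in the latest layer. Then the choices of a node in the next layer have total weight $f(a)-f(a-c)$. For the first layer this weight is $f(0)$. By induction, $R(a,c)$ is the total weight of all completions. So $R_{B,T}$ is the total weight of all fillings, and step 2 draws a filling with probability proportional to its weight.

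By Lemma 5.2 there are $|\mathcal M|/\prod|T|!$ cores, and step 1 draws one uniformly. The weight of the light nodes does not depend on $M$, by (C3). Neither does $R_{B,T}$, by the remark after Definition 5.1. Both statements now follow from Theorem 5.1. □

In the example of Section 4.1 we have $|\mathcal M|=3$ and a single block $(\{a,c,d\},\{b\})$ with two fillings. This gives the six DAGs of [20, Figure 1]. For $n=4$, $k=0$ and $\mathcal I=\emptyset$ the formula gives $24\cdot79/3!=316$, the number of DAGs on four labelled nodes with a single source.

The proof also shows that the posterior distribution of the core is uniform for every choice of $w$. A preference for small in-degrees therefore never favors one core over another.

**Theorem 6.2.** *If $w(p)=0$ for $p>d$, then computing $W$ and running Algorithm 1 take time $n^{d+O(1)}$. The same holds when $\mathcal F$ is restricted to its edge minimal members. If some faithful DAG has in-degree at most $d$, then the sparsest faithful DAGs can be counted and sampled uniformly in this time.*

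*Proof.* List the subsets of each $Q_K$ with at most $d$ nodes, and test them with Theorem 4.2. This gives $f$ and the choices for the first layer. Recurrence (1) takes polynomial time. A parent set in a later layer is drawn by first choosing its size and the number of its nodes in the preceding layer. Theorem 3.2 handles $\mathcal M$.

For the edge minimal DAGs, Corollary 5.1 tells us to keep only the inclusion-minimal sets in the first sum of $f$, and only $p=k+1$ in the second.

For the sparsest DAGs, the assumption implies $\tau(B)\le d$ for every base. Use unit weights, keep only the sets of size $\tau(B)$ in the first sum, and keep only $p=k+1$ in the second. If $\tau(B)>k+1$, also restrict the first layer to one node. In both cases the proof of Theorem 6.1 applies unchanged. □

The degree bound is needed only for listing subsets of $Q_K$ with more than $k$ nodes. So the running time is also polynomial without a degree bound if every $Q_K$ has $k+O(1)$ or $O(\log n)$ nodes.

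### 6.3 Scores that depend on the data

Now let every node have its own weights $w_v(P)\ge0$, with $w_v(P)=0$ for $|P|>d$. An example is a prior multiplied by a local marginal likelihood. Let $t$ be the size of the largest tail, or $0$ if there is no block.

**Theorem 6.3.** *The sum of $\prod_vw_v(\mathrm{Pa}_D(v))$ over $D\in\mathcal F$, and a DAG that maximizes this product, can be computed in time $3^tn^{O(d)}$.*

*Proof.* First fix a block $(B,T)$. For $Y\subseteq T$, let $f_v(Y)$ be the sum of $w_v(P)$ over the admissible sets $P\subseteq B\cup Y$. Inclusion–exclusion over the sinks [14, 18] shows that the total weight of the fillings is $R_B(T)$, where $R_B(\emptyset)=1$ and
$$R_B(Y)=\sum_{\emptyset\ne J\subseteq Y}(-1)^{|J|-1}R_B(Y\setminus J)\prod_{v\in J}f_v(Y\setminus J).$$
This takes time $3^tn^{O(d)}$. For maximization, let $f_v$ be a maximum and use $R_B(Y)=\max_{v\in Y}R_B(Y-v)f_v(Y-v)$, as in [15].

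It remains to sum over the cores. By (C1) and Theorem 5.1, the components contribute independent factors. A component with $|Q_K|\ge k+1$ is a single block. So let $Q=Q_K$ have at most $k$ nodes. We adapt the recursion of [6].

A *subproblem* is a connected set $C\subseteq K$ whose neighbors in $K\setminus C$ form a clique $S$ with $|Q\cup S|\le k+1$. We consider the orientations from (C1) in which all edges between $S$ and $C$ point into $C$. They exist by (C2). The initial subproblem is $C=K$.

In such an orientation exactly one node $v\in C$ has no parent in $C$, and $v$ is adjacent to all of $S$. Otherwise a shortest path through $C$ from $v$ to a second such node, or to a non-neighbor in $S$, would contain a v-structure. Conversely, any $v\in C$ adjacent to all of $S$ can be chosen, after which the connected components of $C-v$ are oriented independently.

Let $\Gamma(C)$ be the total weight of the possible assignments of parent sets to $C$. There are two cases.

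1. $|Q\cup S|\le k$. Then $v$ is light, and different choices of $v$ give different cores. So
$$\Gamma(C)=\sum_v w_v(Q\cup S)\prod_{C'}\Gamma(C'),$$
where $v$ ranges over the nodes of $C$ adjacent to all of $S$, and $C'$ over the connected components of $C-v$.

2. $|Q\cup S|=k+1$. Let $X$ be the unique maximal clique containing $S$. By Lemma 5.2, $v$ starts the tail $X\setminus S\subseteq C$ with base $Q\cup S$, and all edges between $X$ and $C\setminus X$ point away from $X$. So
$$\Gamma(C)=R_{Q\cup S}(X\setminus S)\prod_{C'}\Gamma(C'),$$
where $C'$ ranges over the connected components of $C\setminus X$. Each $C'$ is a subproblem by Lemma 5.1, because its neighbors lie in $X$ and have a common neighbor outside $X$.

If $|Q\cup S|>d$, then $\Gamma(C)=0$. Since $C$ is a connected component of $G[K]-S$, only $n^{O(d)}$ subproblems arise. For maximization, replace the sum in case 1 by a maximum. □

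## 7 Finding a sparsest faithful DAG

### 7.1 Introduction of Algorithm 2

We now drop the degree bound. By Corollary 5.1, we need a small spanning subset of each base $B$. Treating the boundaries as an arbitrary hitting set instance gives a ratio of about $(k+1)\ln n$. To remove the factor $k+1$, we work with the $n$ numbers $\kappa(u,P)$.

Wolsey's analysis of submodular covering [23] does not apply to them. In the DAG $u\to p\leftarrow p'$ with $k\ge1$, the sets $\{p\}$, $\{p'\}$ and $\{p,p'\}$ have the values $1$, $0$ and $2$. We use a weaker augmentation property and an exponential potential. For $P\subseteq B$ put
$$\delta(u,P)=\kappa(u,B)-\kappa(u,P),\qquad \lambda=2+\Bigl\lfloor\frac{\ln n}{k+1}\Bigr\rfloor,\qquad \Phi(P)=\sum_{u:\,\delta(u,P)>0}\lambda^{\delta(u,P)-1}.$$

> **Algorithm 2: Finding a sparse faithful DAG**
>
> **Input:** $G$ and $k$.
>
> 1. Choose any $M\in\mathcal M$ and keep its core.
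> 2. For each block $(B,T)$, start with $P=\emptyset$. While $\Phi(P)>0$, add a node $p\in B$ that minimizes $\Phi(P\cup\{p\})$.
> 3. Give one node $v\in T$ the parent set $P$. Give every other node of $T$ the parent $v$ and any $k$ parents from $B$.

### 7.2 Proof of correctness

**Lemma 7.1.** *If $\kappa(u,P\cup O)>\kappa(u,P)$, then $\kappa(u,P\cup\{o\})>\kappa(u,P)$ for some $o\in O$.*

*Proof.* The assumption implies $\kappa(u,P)\le k$. Fix a faithful DAG, let $A=\mathrm{An}(P\cup\{u\})$, and let $H$ be the moral graph of $A$. As in Theorem 4.2, the minimum cuts for $(u,P)$ are the minimum node sets that avoid $u$ and meet every path from $u$ to $P$ in $H$. For such a cut $Z$, let $U(Z)$ be the connected component of $u$ in $H-Z$.

Let $N(U)$ be the set of neighbors of $U$ in $H$ outside $U$. The function $|N(U)|$ is submodular, so its minimizers among the sets with $u\in U\subseteq A\setminus P$ are closed under intersection. Each $U(Z)$ is a minimizer. Let $U^*$ be their intersection. Then $Z^*=N(U^*)$ is a minimum cut, and every minimum cut $Z$ satisfies
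$$U(Z^*)\subseteq U(Z),\qquad Z^*\subseteq U(Z)\cup Z.$$
A node of $Z^*$ that is not an ancestor of $u$ has a causal path to $P$. By the second inclusion, this path meets $Z$. Hence $Z^*\subseteq\mathrm{An}(Z\cup\{u\})$.

Since $Z^*$ is not a cut for $(u,P\cup O)$, some $o\in O$ lies in $\mathrm{Bd}(u\mid Z^*)$. It suffices to show that $o\in\mathrm{Bd}(u\mid Z)$ for every minimum cut $Z$. This is clear if $o=u$. Otherwise take a walk from $u$ to $o$ that is open given $Z^*$.

Its endpoints and non-colliders lie in $\mathrm{Bd}(u\mid Z^*)$. By (D2), each of them lies in $U(Z^*)$ or outside $A$, so none lies in $Z$. Its colliders lie in $Z^*$, so the whole walk lies in $\mathrm{An}(Z\cup\{u,o\})$. Skipping the colliders gives a walk from $u$ to $o$ in the moral graph of this set that avoids $Z$. By (D2), $o\in\mathrm{Bd}(u\mid Z)$. □

**Theorem 7.1.** *Algorithm 2 runs in time polynomial in $n$, uniformly in $k$. It returns a faithful DAG with at most*
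$$\rho=1+\frac{\lambda}{\lambda-1}(\ln n+k\ln\lambda)$$
*times the minimum number of edges. We have $\rho=O(k+\log n)$, and $\rho=(1+o(1))\ln n$ if $k=o(\log n)$.*

*Proof.* By Theorem 4.2, $\Phi$ can be evaluated in polynomial time, and $\Phi(P)=0$ iff $P$ spans $B$. So the output is faithful by Theorem 5.1.

Let $O\subseteq B$ be a spanning set of size $\tau=\tau(B)$. Then $\kappa(u,P\cup O)=\kappa(u,B)$ for all $u$. By Lemma 7.1, for each term of $\Phi(P)$ some node of $O$ reduces that term by at least a fraction $1-1/\lambda$. Adding a node never increases a term. Averaging over $O$ shows that each step multiplies $\Phi$ by at most $1-(1-1/\lambda)/\tau$.

Initially $\Phi\le n\lambda^k$, and before the last step $\Phi\ge1$. Therefore
$$|P|\le1+\tau\frac{\lambda}{\lambda-1}\ln(n\lambda^k)\le\rho\tau.$$
All other nodes have the in-degrees used in Corollary 5.1, which proves the ratio.

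For the estimates put $x=\ln n/(k+1)$. Then $k\ln\lambda\le k(1+x)\le k+\ln n$. If $k=o(\log n)$, then $x$ and $\lambda$ tend to infinity, and $k\ln\lambda\le\ln n\cdot\ln(2+x)/x=o(\ln n)$. □

## 8 Lower bounds

### 8.1 Encoding set cover

Let $\mathcal S$ be an indexed family of nonempty subsets of a nonempty set $\Omega$ that contains each singleton once. Suppose that every larger member is written as a union of smaller members, its *parts*.

The DAG $D_0$ has a node for each member of $\mathcal S$, and further nodes $c_1,\dots,c_k$ and $x_1,\dots,x_k$. Every member of $\mathcal S$ is a child of its parts. Every $c_j$ is a parent of all members of $\mathcal S$ and of all of $x_1,\dots,x_k$.

The DAG $D_L$ has in addition sources $g_1,\dots,g_L$ and sinks $y_1,\dots,y_L$. The parent set $B_i$ of $y_i$ consists of $g_i$ and all nodes of $D_0$. Let $\mathcal F_L$ be the set of DAGs that have the same CIs as $D_L$ up to order $k$.

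**Lemma 8.1.**

1. *A set $P\subseteq B_i$ spans $B_i$ iff it contains $g_i,x_1,\dots,x_k$ and $P\cap\mathcal S$ covers $\Omega$.*
2. *The members of $\mathcal F_L$ are exactly the DAGs obtained from a member of $\mathcal F_0$ by adding the nodes $g_i$ and $y_i$ and giving each $y_i$ a spanning subset of $B_i$ as parents.*

*Proof.* Condition on $\{c_1,\dots,c_k\}$. Within $B_i$, the boundaries of $g_i$ and $x_j$ contain only these nodes themselves. The boundary of a singleton $\{e\}$ consists there of the members containing $e$. This proves necessity in the first claim.

For sufficiency, note that $B_i$ is ancestral. By Lemma 4.2 it is enough to show that no $u\in B_i\setminus P$ has a cut for $(u,P)$. We give $k+1$ walks from $u$ to $P$ that have no colliders and share only $u$.

- If $u=c_j$, take the edges to $x_1,\dots,x_k$ and to a member of $P\cap\mathcal S$.
- If $u\in\mathcal S$, take the $k$ walks $u\leftarrow c_j\to x_j$. The last walk goes through parts from $u$ up to a singleton $\{e\}\subseteq u$, and then down to a member of $P$ containing $e$.

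A set of at most $k$ nodes other than $u$ leaves one of these walks open.

For the second claim, take an edge maximal $M\in\mathcal F_L$ containing $D_L$. The node $g_i$ is marginally independent of all nodes except $y_i$. So $y_i$ is its only neighbor in $M$, and $y_i$ has no child. It follows that $\mathrm{Pa}_M(y_i)=B_i$. Every edge into $y_i$ lies in a v-structure that includes $g_i\to y_i$, so these facts hold in all edge maximal members. By Theorem 4.1, every member of $\mathcal F_L$ has the stated form. The converse follows from Lemma 4.1 by adding the new nodes one at a time. □

### 8.2 Consequences

We use two known results. For every $\varepsilon>0$, it is NP-hard to approximate set cover within $(1-\varepsilon)\ln N$ on instances of size $N$ [4]. Counting the vertex covers of a graph, or equivalently its independent sets, is #P-hard [13] and has no fully polynomial randomized approximation scheme (FPRAS) unless $\mathrm{NP}=\mathrm{RP}$ [5].

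The strong exponential time hypothesis (SETH) states that there is no $\gamma>0$ for which satisfiability with $\nu$ variables can be decided in time $O(2^{(1-\gamma)\nu})$ for every fixed clause width.

**Theorem 8.1.** *Fix $k\ge0$ and $0<\varepsilon<1$, and let $\mathcal I$ and $G$ be given.*

1. *It is NP-hard to find a faithful DAG with at most $(1-\varepsilon)\ln n$ times the minimum number of edges.*
2. *Under SETH, for every sufficiently large $d$, no algorithm decides in time $O(n^{d-k-1-\varepsilon})$ whether a faithful DAG of in-degree at most $d$ exists.*
3. *Computing $|\mathcal F|$ is #P-hard, and it has no FPRAS unless $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* In each reduction, $\mathcal I$ and $G$ are computed from $D_L$ in time $n^{k+O(1)}$ by Theorem 3.1.

*Claim 1.* Take a set cover instance of size $N$ with optimum $\tau^*$. Add the missing singletons, use singletons as parts, and put $L=N$. Then $n=O(N)$, and $D_0$ has $O(N)$ edges. By Lemma 8.1, some faithful DAG has at most $N(\tau^*+\beta)$ edges, where $\beta$ depends only on $k$.

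In an approximate solution, some $y_i$ therefore has at most $(1-\varepsilon)(\tau^*+\beta)\ln n$ parents. They yield a cover of at most this size, after each added singleton is replaced by an original set containing it. If $\tau^*$ and $N$ exceed suitable constants, the size is at most $(1-\varepsilon/2)\tau^*\ln N$. All other instances can be solved exactly in polynomial time.

*Claim 2.* We use a construction of Pătraşcu and Williams [11]. Put $h=d-k-1$ and split the $\nu$ variables of a formula into $h$ nearly equal groups. Let $\Omega$ consist of the clauses and one token per group. For each assignment to a group, form the set consisting of the group's token and the clauses that the assignment satisfies. A cover by $h$ sets exists iff the formula is satisfiable.

Order $\Omega$, and add all singletons and all initial segments of these sets. This does not change the optimum. Every larger member is now the union of two parts, so $D_0$ has in-degree at most $k+2\le d$. By Lemma 8.1, $\mathcal F_1$ contains a DAG of in-degree at most $d$ iff the formula is satisfiable.

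Here $n\le2^{\nu/h}\,\mathrm{poly}(\nu)$, and for large $d$ the reduction takes time $O(n^{h-1})$. An $O(n^{h-\varepsilon})$ algorithm would thus decide satisfiability in time $2^{(1-\varepsilon/h)\nu}\,\mathrm{poly}(\nu)$.

*Claim 3.* Take a graph with $\nu$ vertices, $m$ edges and no isolated vertex. Let $\Omega$ contain $2\nu$ copies of each edge. Let $\mathcal S$ consist of the singletons and, for each vertex, the set of all copies of its edges. The parts are singletons.

A vertex set $Y$ that touches $e(Y)$ edges can be completed to a cover by singletons in $2^{2\nu e(Y)}$ ways. The nodes $c_j$ are optional in a spanning set. So Lemma 8.1 gives
$$\frac{|\mathcal F_1|}{2^{k+2\nu m}\,|\mathcal F_0|}=\sum_Y2^{-2\nu(m-e(Y))}.$$
Each vertex cover contributes $1$, and all other sets together contribute at most $2^{-\nu}$. Exact or approximate values of $|\mathcal F_0|$ and $|\mathcal F_1|$ therefore give the exact or approximate number of vertex covers. □

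## 9 Discussion

The DAGs faithful to the CIs up to any order $k$ are built from one Markov equivalence class and independent choices inside its blocks. For weights that depend only on in-degrees, the only hard choice is that of a spanning subset of $Q_K$. For fixed $k$ this choice is as hard to approximate as set cover, and no harder.

Two algorithmic questions remain. When $k$ grows faster than $\log n$, we do not know whether the term $k$ in Theorem 7.1 is necessary. Also, our methods use bounds on the in-degree. A bound on the total degree couples different blocks and needs other ideas.

Finally, we have assumed that the given CIs are exactly those of a DAG on the observed variables. The posterior in Section 6 expresses the uncertainty caused by omitting tests of higher order. It does not account for errors in the tests that were performed, or for hidden variables.
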